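# Convergence Time of Phase Desynchronization in Pulse-coupled Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract—** Evenly spaced oscillator phases give a network a round-robin schedule without a coordinator, but the schedule can be used only after the transient has ended. Repulsive phase response functions are known to produce such spacing. We determine how long this takes for $N$ identical, all-to-all coupled oscillators with distinct initial phases. We consider continuous, order-preserving, possibly nonlinear responses that act within one slot of the firing point, under a regularity condition at the two slot edges. The slopes $l_1,l_2$ at those edges decide the worst-case number of rounds needed to reach relative accuracy $\varepsilon$. If $l_1\ne l_2/(1-l_2)$, this number is $\Theta(N+\log(1/\varepsilon))$. Otherwise it lies between $\Omega(N^2)$ and $O(N^2\log(N/\varepsilon))$, and it is asymptotic to $N^2\log(N/\varepsilon)/(\pi^2l_1)$ for responses that are linear near the edges. For linear responses that only advance or only delay, we find the exact worst-case contraction after every round. Finally, when pulses are lost and no two firings coincide, a fairness condition is necessary and sufficient for one-sided responses to converge. It is not sufficient for any two-sided response in our class.

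## I. Introduction

Pulse-coupled oscillators (PCOs) were introduced as models of heart cells and fireflies, and are now used to coordinate wireless nodes. With repulsive coupling they can place their phases at equal distances on the circle. This state, called phase desynchronization or the splay state, gives every node its own transmission slot.

Convergence to this state has been proved for increasingly general couplings. Pagliari, Hong and Scaglione [1] used a linear response that delays oscillators about to fire. Gao and Wang [2, Theorem 1], our starting point, proved convergence from distinct initial phases for a linear response that advances oscillators which have just fired. They later combined the two mechanisms [3]. Ferrante and Wang [4] proved almost global asymptotic stability for nonlinear delaying responses, and Anglea and Wang [5] treated nonlinear order-preserving responses acting on both sides.

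Much less is known about speed. A lower estimate for the delaying rule appears in [1], and estimates under a stochastic model appear in [6]. For the different algorithm DESYNC [7], which does not require knowledge of $N$, the order $N^2\log(1/\varepsilon)$ was conjectured from simulations (see [8]). Deligiannis et al. [8] proved worst-case bounds for a variant of DESYNC and for an accelerated version with extra memory. Converted to a relative error $\varepsilon$ in every gap, the accelerated bound is $O(N^{3/2}/\varepsilon)$ rounds. To our knowledge, matching upper and lower bounds were not known for any of the rules in [1]–[5].

This paper gives such bounds for a nonlinear class that contains the rules of [1]–[3]. The worst-case time is linear in $N$, except on one curve of coupling strengths, where it is at least quadratic. For the rule of [2] with strength $l$, the worst-case contraction after $r$ rounds is exactly $\Pr\{\mathrm{Bin}(r,l)\le N-2\}$. The rule of [1] attains the same contraction exactly $N-3$ rounds earlier. We also characterize convergence of one-sided rules under arbitrary pulse losses, provided no two firings coincide. Losses can destroy the fixed firing order on which the earlier proofs rely.

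Throughout, frequencies are identical, $N$ is known, and pulses travel instantaneously.

## II. PCO based phase desynchronization

We first describe the model and then state the results on convergence time.

### A. PCO model

There are $N\ge3$ oscillators with all-to-all coupling. We measure a phase $\phi$ in slots, $x=N\phi/(2\pi)$, and scale time so that $\dot x=1$. An oscillator that reaches $N$ emits a pulse and restarts at $0$. Every other oscillator then jumps to

$$
x^+=\begin{cases}x+f(1-x),&0<x<1,\\ x,&1\le x\le N-1,\\ x-g(x-N+1),&N-1<x<N.\end{cases}\tag{1}
$$

We call $(0,1)$ the *advance window* and $(N-1,N)$ the *delay window*. The argument of $f$ or $g$ in (1) is the *depth* of the oscillator in the window.

**Definition 1.** A pair $(f,g)$ of functions on $[0,1]$, not both identically zero, is *admissible* if each $\psi\in\{f,g\}$ either vanishes identically or satisfies the following conditions:

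1. $\psi$ is continuous, $\psi(0)=0$, and $\psi>0$ on $(0,1]$;
2. $d-\psi(d)$ is strictly increasing;
3. $\psi$ is $C^2$ on some interval $[0,\delta]$, and $0<\psi'(0)<1$.

We set $f=g=0$ on $(-\infty,0]$ and write

$$
l_1=f'(0^+),\qquad l_2=g'(0^+),\qquad c=\frac{l_2}{1-l_2}-l_1 .
$$

The response is *linear* if $f(d)=l_1d$ and $g(d)=l_2d$ on $[0,1]$. This is the rule of [3]. The cases $l_2=0$ and $l_1=0$ are the rules of [2] and [1], respectively.

### B. Time to phase desynchronization

The map (1) is strictly increasing and sends each of its three intervals into itself. Hence, as in [2], distinct phases stay distinct and keep their cyclic order. Label the oscillators cyclically in firing order. Gap $j$ has length $\Delta_j=(x_j-x_{j+1})\bmod N$ and *deficit* $d_j=1-\Delta_j$. With $[u]_+=\max(u,0)$, put

$$
D=\sum_j[d_j]_+=\sum_j[-d_j]_+<N .
$$

The index $P$ of [2] equals $4\pi D/N$. If $D\le\varepsilon$, every gap is within a factor $1\pm\varepsilon$ of its target.

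**Definition 2.** A *round* consists of $N$ consecutive pulses, and $D_r$ is the value of $D$ after $r$ rounds. The *convergence time* $T(N,\varepsilon)$ is the least $r$ such that $D_r\le\varepsilon$ for all distinct initial phases.

**Theorem 1.** *Fix an admissible pair $(f,g)$. Let $N\ge3$ and $0<\varepsilon\le1/4$. Implied constants depend only on $(f,g)$.*

*(a) If $c\neq0$, then $T(N,\varepsilon)=\Theta(N+\log(1/\varepsilon))$.*

*(b) If $c=0$, then $T(N,\varepsilon)=\Omega(N^2)$ and $T(N,\varepsilon)=O(N^2\log(N/\varepsilon))$. If in addition $f$ and $g$ are linear near $0$, then, uniformly in $\varepsilon$ as $N\to\infty$,*

$$
T(N,\varepsilon)=(1+o(1))\,\frac{N^2}{\pi^2l_1}\log\frac N\varepsilon .
$$

*(c) If the response is linear and either $c>0$ or $l_2=0$, then $T(N,\varepsilon)=(1+o(1))N/|c|$ for fixed $\varepsilon$ as $N\to\infty$.*

For one-sided responses there is a nonasymptotic result. Given $l\in(0,1)$, let

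$$
B(n)=\Pr\{\mathrm{Bin}(n,l)\le N-2\}.
$$

**Theorem 2.** *Let $(f,g)$ be admissible, let the initial phases be distinct, and let $r\ge1$.*

*(a) If $g\equiv0$ and $f(d)\ge ld$ on $[0,1]$, then $D_r\le B(r)\,D_0$.*

*(b) If $f\equiv0$ and $g(d)\ge ld$ on $[0,1]$, then $D_r\le B(r+N-3)\,D_0$.*

*In each case, if the nonzero function equals $ld$, some initial condition with $D_0=1/2$ gives equality for all $r$.*

The intuition is that deficit behaves like a mass which must travel to a gap with room to spare. Advances carry it one way around the circle and delays carry it the other way. Small deficits have a net drift of $c$ gaps per round, and when $c=0$ they only diffuse. The main difficulty is that many oscillators can occupy one window, and then the drift need not be given by $c$. Lemma 3 below bounds the duration of this crowded regime.

## III. Convergence properties of the phase desynchronization algorithms

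### A. Transport of deficits

Suppose that $k$ fires while $k-1,\dots,k-M$ are in the advance window and $k+1,\dots,k+M'$ are in the delay window. We carry out their jumps one at a time, nearest oscillator first on each side, and call each jump a *move*. Advancing $i$ by $m$ transfers deficit $m$ from gap $i$ to gap $i-1$. Delaying $i$ by $m$ transfers $m$ from gap $i-1$ to gap $i$. The first moves on the two sides have sizes $f(d_{k-1})$ and $g(d_k)$.

**Lemma 1.** *A move leaves a positive deficit in the gap from which it takes. Consequently $D$ is nonincreasing, and some gap has nonpositive deficit at all times.*

*Proof:* After the move, both ends of the source gap are in their final positions for this pulse. Each end lies in the same window or at the firing point, so the gap is shorter than $1$. Hence no $[-d_j]_+$ increases, and positive deficits stay positive. The set $\{j:d_j\le0\}$ can therefore only shrink. It is never empty, because $\sum_j d_j=0$. ∎

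The monotonicity of $D$ was shown in [2] for the rule considered there.

Relabel cyclically so that $d_N\le0$ at all times, and call gap $N$ the *barrier*. A *sweep* consists of consecutive pulses of $1,\dots,N$ in this order. Any $r+1$ rounds contain $r$ complete sweeps. If oscillator $1$ fires first, sweeps and rounds coincide. Since $\Delta_N\ge1$, no pulse acts across the barrier:

$$
\text{pulse }k\text{ advances only oscillators }i<k\text{ and delays only oscillators }i>k.\tag{2}
$$

For lower bounds we use the *single-deficit state at gap $j<N$*, in which $d_j=1/2$, $d_N=-1/2$, and all other deficits vanish. Along its trajectory $D\le1/2$, so any two adjacent gaps have total length greater than $1$. Each window then holds at most one oscillator at each pulse, and only first moves occur. Also, $d_i\ge0$ for all $i<N$ at all times.

*Proof of Theorem 2:* Assume $D_0>0$, and regard $[d_j]_+$ as mass in gap $j$. A move transfers a fraction of the mass of one gap. If the receiving gap has negative deficit, some or all of the transferred mass is cancelled. All mass arriving at the barrier is cancelled.

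Choose a particle according to the initial mass distribution, and let it be transferred or cancelled with probabilities equal to these fractions. It survives $r$ rounds with probability $D_r/D_0$.

Call a first move out of the particle's gap (an advance in (a), a delay in (b)) a *trial*, and call the trial a *success* if the particle is transferred. Each trial succeeds with conditional probability at least $l$. After cancellation, append independent fictitious trials with success probability $l$. The first $n$ trials then contain at most $N-2$ successes with probability at most $B(n)$. All moves go in one direction, so a surviving particle has had at most $N-2$ successes.

(a) By (2), a particle in gap $j$ is unaffected by pulses $1,\dots,j$ and has a trial at pulse $j+1$. Its index never increases. Hence its first trial occurs within $N$ pulses, and successive trials are at most $N$ pulses apart. A particle that survives $r$ rounds has had at least $r$ trials, which gives the bound $B(r)$.

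For equality, take the single-deficit state at gap $N-1$, with oscillator $1$ firing first. There is one independent trial per round, and cancellation occurs exactly at success number $N-1$.

(b) Pulse $k$ can transfer the particle only to gaps with index above $k$. Unless it is cancelled, a transferred particle thus has a later trial in the same sweep. So a particle that survives a complete sweep fails a trial in that sweep. Surviving $r$ rounds requires $r-1$ failures before success number $N-1$. This means at most $N-2$ successes among the first $r+N-3$ trials.

For equality, take the single-deficit state at gap $1$, with oscillator $2$ firing first. The first $r$ rounds consist of $N-1$ pulses without effect, $r-1$ sweeps, and one pulse of oscillator $1$. That last pulse cannot cancel the particle, since $N\ge3$. Survival is therefore equivalent to the event just described. ∎

### B. Comparison with travelling profiles

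In this subsection $g\not\equiv0$. Put $\gamma=g(1)\in(0,1)$. By (1), every phase is below $N-\gamma$ just after a pulse. Hence *consecutive pulses are more than $\gamma$ apart*.

Introduce *lags* $y_1,\dots,y_N$ with $y_j-y_{j+1}=d_j$ for $j<N$. An advance lowers the lag of an oscillator by the size of the jump, and a delay raises it.

Consider one sweep, and let $y_j$ and $d_j$ denote the values at its start. Let $\beta_j$ and $\alpha_j$ be the total delay and the total advance of oscillator $j$ in the sweep. By (2), its delays precede its own pulse, its advances follow that pulse, and $\beta_1=\alpha_N=0$. Its lag when it fires is $s_j=y_j+\beta_j$, and its final lag is $y_j'=s_j-\alpha_j$. For $j<N$ put

$$
e_j=s_j-y_{j+1}=d_j+\beta_j,\qquad b_j=s_j-s_{j+1}=e_j-\beta_{j+1}.
$$

Here $b_j$ is the deficit of gap $j$ just after pulse $j$. So pulses $j$ and $j+1$ are $1-b_j$ apart.

Each nonzero $\psi\in\{f,g\}$ increases near $0$ and has a positive minimum on the rest of $[0,1]$. Also, $d-\psi(d)$ increases. We can therefore fix $\kappa_0\in(0,\gamma]$ such that

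$$
\psi(d)-\psi(\kappa)\ \text{ lies between }0\text{ and }d-\kappa\qquad(\psi\in\{f,g\},\ d\le1,\ 0\le\kappa\le\kappa_0).\tag{3}
$$

"Between" always includes the endpoints. The next lemma shows that the accumulated jumps obey the same inequality, however crowded the windows are.

**Lemma 2.** *Let $j<N$ and $0\le\kappa\le\kappa_0$. Then $\alpha_j-f(\kappa)$ lies between $0$ and $b_j-\kappa$, and $\beta_{j+1}-g(\kappa)$ lies between $0$ and $e_j-\kappa$. If $e_j\le\kappa_0$, then $\beta_{j+1}=g(e_j)$ and $\alpha_j=f(b_j)$.*

*Proof:* Pulse $j+1$ finds $j$ at phase $1-b_j$ and advances it by $f(b_j)$. If no later pulse of the sweep advances it, apply (3). Otherwise the last such pulse comes more than $\gamma$ after pulse $j+1$ and leaves the phase below $1$. Thus $1-b_j+\gamma+\alpha_j<1$. It follows that $b_j>\gamma\ge\kappa$ and

$$
f(\kappa)\le f(b_j)\le\alpha_j<b_j-\kappa,
$$

which proves the first assertion.

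Let $d^*$ be the deficit of gap $j$ just before pulse $j$. That pulse delays $j+1$ by $g(d^*)$. If no earlier pulse of the sweep delays $j+1$, then $d^*=e_j$ and (3) applies. Otherwise $j+1$ is already in the delay window just after pulse $j-1$, so $e_j\ge d^*>\gamma\ge\kappa$. Then

$$
\beta_{j+1}\ge g(d^*)\ge g(\kappa),\qquad e_j-\beta_{j+1}=d^*-g(d^*)\ge\kappa-g(\kappa),
$$

which proves the second assertion.

Finally, if $e_j\le\kappa_0$, then $b_j\le e_j\le\gamma$, so neither "otherwise" case occurs. ∎

Write $\tilde f(e)=f(e-g(e))$. For $\kappa\le\kappa_0$, a *profile in $[0,\kappa]$ with speed $\sigma$* is a sequence $\bar e_0,\dots,\bar e_N\in[0,\kappa]$ such that

$$
g(\bar e_{j-1})-\tilde f(\bar e_j)=\sigma\qquad(1\le j\le N).
$$

Put $\bar d_j=\bar e_j-g(\bar e_{j-1})$, so that $|\bar d_j|\le\kappa$. For example, the constant sequence $\kappa$ is a profile with speed $g(\kappa)-\tilde f(\kappa)$.

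**Lemma 3.** *Fix a profile in $[0,\kappa]$ with speed $\sigma$.*

*(i) Suppose that $d_j\le\bar d_j$ for all $j<N$ at the start of a sweep. Then this holds at the start of every later sweep. Moreover, $e_j\le\bar e_j$ for $j<N$ in that sweep and all later ones.*

*(ii) Suppose that $\sigma\neq0$ and that the index equals $D$ at the start of a sweep. Then the hypothesis of (i) holds after $r$ sweeps whenever $r\ge(D+N\kappa)/|\sigma|$.*

The proof adapts the Sturm-type principle that one-dimensional diffusion creates no new crossings; see [9].

*Proof:* For $v\in\mathbb R^N$, let

$$
L(v)=\{u\in\mathbb R:\ v_i>u>v_j\text{ for some }i<j\}.
$$

This set is empty exactly when $v$ is nondecreasing. It is not enlarged by any of the following operations:

- lowering the first entry;
- raising the last entry;
- replacing an entry by a value between itself and an adjacent entry.

The first two cases are clear. For the third, suppose that $v_i>u>v_j$ with $i<j$ after the operation, and that entry $i$ was changed. Then either its old value or the adjacent entry exceeds $u$. In the latter case the adjacent entry is not entry $j$, so its index is below $j$. Thus $u$ already belonged to $L$. A change of entry $j$ is symmetric.

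Choose $\bar y$ with $\bar y_j-\bar y_{j+1}=\bar d_j$. Set $\bar s_j=\bar y_j+g(\bar e_{j-1})$ and $\bar b_j=\bar e_j-g(\bar e_j)$. Then

$$
\bar s_j-\bar y_{j+1}=\bar e_j,\qquad \bar s_j-\bar s_{j+1}=\bar b_j,\qquad \bar s_j-f(\bar b_j)=\bar y_j+\sigma .
$$

Let $\xi=y-\bar y$, $\zeta=s-\bar s$ and $\xi'=y'-\bar y-\sigma$, where $\sigma$ is subtracted from every entry.

First, $\zeta_1=\xi_1-g(\bar e_0)\le\xi_1$. By Lemma 2, $\zeta_{j+1}-\xi_{j+1}=\beta_{j+1}-g(\bar e_j)$ lies between $0$ and $e_j-\bar e_j=\zeta_j-\xi_{j+1}$. Hence allowed operations, performed from left to right, turn $\xi$ into $\zeta$.

Next, for $j<N$, $\zeta_j-\xi_j'=\alpha_j-f(\bar b_j)$ lies between $0$ and $b_j-\bar b_j=\zeta_j-\zeta_{j+1}$. Also, $\xi_N'=\zeta_N+f(\bar b_N)\ge\zeta_N$. A second pass from left to right therefore turns $\zeta$ into $\xi'$, and $L(\xi')\subseteq L(\xi)$.

The hypothesis of (i) says that $L(\xi)=\emptyset$. Then $\xi'$ and all intermediate vectors are nondecreasing. In particular $\zeta_j\le\xi_{j+1}$, that is, $e_j\le\bar e_j$. Induction proves (i).

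For (ii), first apply the two passes to the zero profile with $\bar y=0$. The operations at the two ends are then trivial, so all lags remain in $[\min y,\max y]$. This interval has length at most $D$, since every partial sum of deficits lies in $[-D,D]$.

Returning to the given profile, the entries of $y-\bar y$ stay in a fixed interval $I$ of length at most $D+N\kappa$. After $r$ sweeps, $L(y-\bar y-r\sigma)$ is contained in the interiors of both $I$ and $I-r\sigma$. It is therefore empty when $r|\sigma|\ge D+N\kappa$. ∎

Call a sweep *sparse* if $e_j\le\kappa_0$ for all $j<N$. Put $H(e)=e-g(e)-\tilde f(e)$, and use the convention $e_0=e_N=0$. For two consecutive sparse sweeps, with primes marking the second, Lemma 2 gives

$$
d_j'=H(e_j)+\tilde f(e_{j+1}),\qquad e_j'=g(e_{j-1}')+H(e_j)+\tilde f(e_{j+1}).\tag{4}
$$

The right derivatives of $g$, $\tilde f$ and $H$ at $0$ are

$$
p=l_2,\qquad q=(1-l_2)l_1,\qquad h=1-p-q>0,
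$$

and $c=(p-q)/(1-p)$. The positive parts $E_j=[e_j]_+$ satisfy

$$
E_j'\le g(E_{j-1}')+H(E_j)+\tilde f(E_{j+1}).\tag{5}
$$

Since $d_j\le e_j$, we also have $D\le\sum_jE_j$ at the start of each sweep.

### C. Proof of Theorem 1

In all lower-bound examples, oscillator $1$ fires first. Let $\mu\in(0,1)$ be the infimum of $1-\psi(d)/d$ over $\psi\in\{f,g\}$ and $0<d\le1$.

**Part (a), upper bound.** If $g\equiv0$, then $f(d)\ge ld$ for some $l>0$. Markov's inequality applied to $2^{-\mathrm{Bin}(r,l)}$ gives $B(r)\le2^N(1-l/2)^r$. The claim follows from Theorem 2.

Now let $g\not\equiv0$. Since $p\ne q$, some $\rho$ near $1$ satisfies $p/\rho+h+q\rho<1$. Choose $\eta>0$ and $\lambda\in(0,1)$ with

$$
(1+\eta)\left(\frac p\rho+\frac{h+q\rho}{\lambda}\right)\le1 .\tag{6}
$$

Fix $\kappa\in(0,\kappa_0]$ so small that $g(\kappa)\neq\tilde f(\kappa)$ and that, on $[0,\kappa]$,

$$
g(e)\le(1+\eta)pe,\qquad H(e)\le(1+\eta)he,\qquad \tilde f(e)\le(1+\eta)qe .
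$$

(If $q=0$, then $\tilde f\equiv0$.) Apply Lemma 3 to the constant profile $\kappa$. After $O(N)$ sweeps, $e_j\le\kappa$ holds permanently.

Count sweeps by $r\ge0$ from that point, and put $K=\max(\rho,1/\rho)$. By (5) and (6), induction on $r$, and on $j$ within each sweep, gives $E_j\le K^N\lambda^r\rho^j$. Thus $D\le NK^{2N}\lambda^r$, and $T=O(N+\log(1/\varepsilon))$.

**Part (a), lower bound.** Start from the single-deficit state at gap $1$. This gap loses mass at no more than two pulses per round, and keeps at least a fraction $\mu$ each time. Hence $D_r\ge\mu^{2r}/2$, and $T=\Omega(\log(1/\varepsilon))$.

Next start with $d_j=\delta$ for all $j<N$. Take $\delta=1/2$ if $g\equiv0$, and $\delta=\kappa_0-g(\kappa_0)$ otherwise. These deficits stay positive, so $D=y_1-y_N$ falls by $\alpha_1+\beta_N$ in each sweep. We always have $\alpha_1<1$. If $g\not\equiv0$, every sweep is sparse by Lemma 3(i), so $\beta_N=g(e_{N-1})<1$. If $g\equiv0$, then $\beta_N=0$. Therefore $D_r\ge\delta(N-1)-2r$, and $T=\Omega(N)$.

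**Part (b), upper bound.** Here $p=q>0$. We claim that for every $\kappa\in(0,\kappa_0]$ there is a profile in $[0,\kappa]$ with

$$
|\sigma|\ge\tau:=\frac{g(\kappa)}{2N}.\tag{7}
$$

If $|g-\tilde f|\ge\tau$ somewhere on $[0,\kappa]$, use a constant profile. Otherwise set $\bar e_N=0$ and work backward. Suppose that $j\ge1$, $\bar e_j\in[0,\kappa]$ and $g(\bar e_j)\le2\tau(N-j)$. Then

$$
0\le\tilde f(\bar e_j)+\tau\le2\tau(N-j+1)\le g(\kappa).
$$

By continuity, some $\bar e_{j-1}\in[0,\kappa]$ satisfies $g(\bar e_{j-1})=\tilde f(\bar e_j)+\tau$. This constructs a profile with speed $\tau$ and proves the claim.

Given the current index $D>0$, take $\kappa=\kappa_0D/(2N)$. Since $g(\kappa)/\kappa$ is bounded below by a positive constant, $(D+N\kappa)/\tau=O(N^2)$. By Lemma 3(ii), the index is at most $N\kappa\le D/2$ after $O(N^2)$ sweeps. Repeating this $\lceil\log_2(N/\varepsilon)\rceil$ times gives $T=O(N^2\log(N/\varepsilon))$.

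**Part (b), lower bound.** It suffices to treat large $N$. Put $\kappa=3/(\mu N)$, and start with $d_j=\kappa-g(\kappa)\ge3/N$ for $j<N$. By Lemmas 1 and 3(i), $0<e_j\le\kappa$ in every sweep.

Let $w_j=j(N-j)/N^2$ and $V=\sum_{j<N}w_jd_j$. Initially $V\ge4/9$, and at all times $D\ge4V$. A sweep transfers $g(e_j)$ from gap $j$ to gap $j+1$, and $\tilde f(e_j)$ from gap $j$ to gap $j-1$. It therefore changes $V$ by

$$
\sum_{j=1}^{N-1}\left[-\frac{2g(e_j)}{N^2}+\bigl(g(e_j)-\tilde f(e_j)\bigr)(w_j-w_{j-1})\right].
$$

We have $g(e)-\tilde f(e)=O(e^2)$ and $|w_j-w_{j-1}|\le1/N$, so this change is $O(N^{-2})$. Reaching $D\le1/4$ thus takes $\Omega(N^2)$ sweeps.

**Part (b), leading constant.** Shrink $\kappa_0$ so that $f$ and $g$ are linear on $[0,\kappa_0]$. For small $\theta>0$, let $\nu\in(0,1)$ be the positive root of $\nu^2=h+2p\nu\cos\theta$. Expansion at $\theta=0$ gives

$$
\log\nu^{-2}=\frac{p}{1-p}\theta^2+O(\theta^4)=l_1\theta^2+O(\theta^4).\tag{8}
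$$

For any $\theta_0$, substitution shows that $W_j^r=\nu^{2r+j}\sin(j\theta+\theta_0)$ solves

$$
W_j^{r+1}=pW_{j-1}^{r+1}+hW_j^r+pW_{j+1}^r .
$$

These are the classical modes of successive relaxation [10].

For the upper bound, take $\theta_0=1/\log N$ and $\theta=(\pi-2\theta_0)/N$. Then $\nu^N\to1$, and $W_j^0\ge\nu^N\sin\theta_0$ for $0\le j\le N$. By (7) with $\kappa=\kappa_0$ and Lemma 3, all sweeps after the first $O(N^2)$ are sparse. Counting from there, induction in (5) gives $E_j\le W_j^r/(\nu^N\sin\theta_0)$. Hence $D=O(N\log N)\,\nu^{2r}$, and (8) yields the asserted upper bound.

For the lower bound, take $\theta_0=0$ and $\theta=\pi/N$, and start with

$$
d_j=\kappa_0(hW_j^0+pW_{j+1}^0)\in(0,(1-p)\kappa_0]\qquad(j<N).
$$

Every sweep is sparse, by Lemma 3(i) for the constant profile $\kappa_0$. By Lemma 2 and (4), $e_j=\kappa_0W_j^r$ in sweep $r\ge1$. Therefore $D_r\ge\kappa_0h\sum_jW_j^r=\Omega(N)\,\nu^{2r}$, and (8) gives the matching lower bound. Neither estimate of $D$ involves $\varepsilon$, so the asymptotics are uniform in $\varepsilon$.

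**Part (c).** Suppose first that $l_2=0$, and take $l=l_1$. By Theorem 2, the supremum of $D_r$ over initial conditions lies between $B(r)/2$ and $NB(r)$. For fixed $\delta>0$, $B(r)$ tends to $1$ if $r\le(1-\delta)N/l$. It is exponentially small in $N$ if $r\ge(1+\delta)N/l$. The claim follows.

Now let $c>0$, and put $a=l_2/(1-l_2)$. In a sweep with pulse times $t_1<\dots<t_N$, set $\omega_{ik}=[1-(t_k-t_i)]_+$ for $i<k$. We use three facts.

1. Pulse $k$ finds $i$ at phase at least $t_k-t_i$. It therefore advances $i$ by at most $l_1\omega_{ik}$.
2. Just after pulse $i$, oscillator $k$ has phase at least $N-(t_k-t_i)$, because it receives only delays before it fires. A delay equals $a$ times the depth after the jump. So pulse $i$ delays $k$ by at least $a\omega_{ik}$.
3. We have $\omega_{i,i+1}=[b_i]_+$. Since $\gamma=l_2$, we also have $\omega_{ik}=0$ unless $k-i<1/l_2$.

Choose $z\in(0,1)$ so close to $1$ that $c_z:=az^{1/l_2}-l_1>0$. Let $U=\sum_{j<N}z^j[d_j]_+$. By Lemma 1, a move of size $m$ from gap $j$ to gap $j\pm1$ changes $U$ by at most $m(z^{j\pm1}-z^j)$. Over one sweep, the three facts give

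$$
U'-U\le-(z^{-1}-1)\sum_jz^j(\beta_j-\alpha_j)\le-(z^{-1}-1)\,c_z\sum_{j<N}z^j[b_j]_+ .
$$

Also $d_j'=b_j-\alpha_j+\alpha_{j+1}$, and $0\le\alpha_j\le[b_j]_+$ by Lemma 2 with $\kappa=0$. Hence $U'\le z^{-1}\sum_{j<N}z^j[b_j]_+$. Combining these inequalities gives $U'\le U/(1+(1-z)c_z)$. After $r$ sweeps,

$$
D\le Nz^{-N}\bigl(1+(1-z)c_z\bigr)^{-r}.
$$

It follows that $\limsup_N T/N\le\log(1/z)/\log(1+(1-z)c_z)$, and the right side tends to $1/c$ as $z\uparrow1$.

For the lower bound, start from the single-deficit state at gap $\lfloor\sqrt N\rfloor$, and follow a particle as in the proof of Theorem 2. Until it reaches $0$ or $N$, it takes independent steps $+1$, $-1$, $0$ with probabilities $p$, $q$, $h$. After a step $+1$, its next step is in the same sweep. After any other step, its next step is in the following sweep.

Fix $\delta>0$ and let $n=\lfloor(1-\delta)N/(p-q)\rfloor$. The walk ever reaches $0$ with probability at most $(q/p)^{\lfloor\sqrt N\rfloor}=o(1)$. By the strong law of large numbers, with probability tending to $1$, its first $n$ steps stay below $N$ and occupy $(1-p+o(1))n$ sweeps. So $D$ exceeds $1/4$ for $(1-\delta-o(1))N/c$ rounds. Letting $\delta\downarrow0$ completes the proof. ∎

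## IV. Dealing with pulse losses

We now allow each pulse to reach an arbitrary subset of the oscillators. Oscillators may then overtake one another, and $D$ is computed from their current cyclic order.

A pulse is *relevant* to $i$ if it would make $i$ jump when delivered. An execution is *fair* if the following holds for every ordered pair $(k,i)$: whenever infinitely many pulses of $k$ are relevant to $i$, infinitely many of those pulses reach $i$. No bound is placed on the time between deliveries.

For one-sided responses, the oscillators may also use different functions, and these need not preserve order.

**Theorem 3.** *Let each oscillator $i$ have a continuous function $\psi_i$ on $[0,1]$ with $0<\psi_i(d)<d$ for $d>0$. Suppose that either every $i$ uses $(f,g)=(\psi_i,0)$, or every $i$ uses $(f,g)=(0,\psi_i)$. Let $x_1(0)>\dots>x_N(0)$, and consider an execution in which no two oscillators fire simultaneously. Then $D\to0$ if and only if the execution is fair.*

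*Moreover, let $k_0$ maximize $x_j(0)+j$ in the advancing case, and minimize it in the delaying case. Then $k_0$ never jumps. The limiting set of slots is therefore independent of the functions $\psi_i$ and of the losses.*

The choice of $k_0$ is the one in the cycle lemma [11]. The invariant below is analogous to the least action principle for sandpiles [12].

*Proof:* Measure positions $z_i$ from the unperturbed trajectory of $k_0$, in the direction of the jumps, with $z_i(0)\in[0,N)$. Positions are constant between pulses and never decrease. Write them in increasing order as $Z_0\le\dots\le Z_{N-1}$, and call $m$ the rank of the oscillator at $Z_m$.

Extend the initial phases by $x_{j-N}=x_j+N$, so that $x_j+j$ is $N$-periodic. Initially $Z_m=x_{k_0-m}-x_{k_0}$ in the advancing case, and $Z_m=x_{k_0}-x_{k_0+m}$ in the delaying case. The choice of $k_0$ gives

$$
0\le Z_m\le m\qquad(0\le m<N).\tag{9}
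$$

This property is invariant. A pulse from rank $m$ is relevant exactly to the positions in $(Z_m,Z_m+1)$, an interval that does not wrap around the circle. Those oscillators have rank at least $m+1$, and they land below $Z_m+1\le m+1$. Every new position is thus at most the old rank of its oscillator, which implies (9).

It follows that $k_0$ never moves and that each $z_i$ converges to some $z_i^*\in[0,N-1]$. In particular, jump sizes tend to $0$, and every oscillator fires infinitely often.

Suppose that the execution is fair and that two limits are less than $1$ apart.

*Case 1: $0<z_i^*-z_k^*<1$.* All late pulses of $k$ are relevant to $i$, and their depths tend to $1-(z_i^*-z_k^*)>0$.

*Case 2: $z_i^*=z_k^*$ with $i\ne k$.* The difference of the two unwrapped phases tends to $0$. They reach each large multiple of $N$ at different times, and no jump crosses such a multiple. When the first of them fires, the second is in the delay window. When the second fires, the first is in the advance window. Hence one of the two ordered pairs has infinitely many relevant pulses, and their depths tend to $1$.

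In both cases, fairness produces infinitely many jumps bounded away from $0$, a contradiction. So the limits are at least $1$ apart. They must then be $0,1,\dots,N-1$ in some order, and $D\to0$.

Conversely, suppose that $D\to0$, so that the limits are $0,1,\dots,N-1$. If infinitely many pulses of $k$ are relevant to $i$, then $z_i^*=z_k^*+1$. Every other oscillator then has only finitely many pulses relevant to $i$. If only finitely many relevant pulses of $k$ reached $i$, we would eventually have $z_i=z_i^*\ge z_k+1$. No later pulse of $k$ would be relevant to $i$, a contradiction. ∎

**Remark 1.** If each delivery has conditional probability at least a fixed positive number, given the past, the execution is almost surely fair. If the $\psi_i$ are linear, then for almost all initial phases no loss pattern produces simultaneous firings. Indeed, for a fixed finite history of firings and jumps, the vector $(x_i(t)-t)_i$ is an invertible affine function of the initial phases. A coincidence therefore confines the initial phases to one of countably many hyperplanes.

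The restriction to one-sided responses cannot be removed.

**Theorem 4.** *Let $N\ge3$, and let $(f,g)$ be admissible with $f\not\equiv0$ and $g\not\equiv0$. There is a fair execution, without simultaneous firings, in which $D\ge1/4$ at all times.*

*Proof:* Start from the single-deficit state at gap $1$. Whatever pulses are lost, only first moves occur and $D\le1/2$, so the cyclic order is preserved. The only relevant deliveries are the following, for $1\le j<N$:

- $j\to j+1$, which transfers $g(d_j)$ from gap $j$ to gap $j+1$;
- $j+1\to j$, which transfers $f(d_j)$ from gap $j$ to gap $j-1$.

Only $2\to1$ and $N-1\to N$ reduce $D$. For $n=1,2,\dots$, perform the following steps, blocking all other deliveries.

1. Deliver $j\to j+1$ for $1\le j\le N-2$, for at least two rounds and until $d_1<2^{-n-3}$.
2. Deliver one pulse $2\to1$.
3. Deliver $j+1\to j$ for $2\le j\le N-1$, for at least two rounds and until $d_{N-1}<2^{-n-3}$.
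4. Deliver one pulse $N-1\to N$.

Step 1 terminates, because gap $1$ receives nothing and the iterates of $d\mapsto d-g(d)$ tend to $0$. Step 3 terminates for the same reason, with $f$ and gap $N-1$.

After the first step, all $d_j$ with $j<N$ are positive forever. Every relevant pair therefore has a relevant delivery for each $n$, and the execution is fair. The total decrease of $D$ is at most $\sum_{n\ge1}2^{-n-2}=1/4$. ∎

## V. Numerical examples

The values in this section are evaluated from the theorems; they are not simulation results.

The simulations in [2] use $N=5$ and $l=0.85$. For these parameters, Theorem 2 gives the following worst-case ratios.

| Rounds $r$ | 3 | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| $\max D_r/D_0$ | 1 | 0.478 | 0.165 | 0.0473 | 0.00285 | 0.000135 |

The delaying rule with the same strength reaches each value two rounds earlier. Its advantage grows with $N$. In fact, Theorem 2(b) gives $D_2\le N(1-l^{N-1})\le N^2(1-l)$. So the delaying rule with $1-\varepsilon/N^2\le l<1$ reaches accuracy $\varepsilon$ in two rounds. Under the linear advancing rule, $D$ can remain unchanged for $N-2$ rounds, whatever the strength.

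Additional coupling can also slow convergence. Take a linear response with $l_1=1/2$, fixed $\varepsilon$ and large $N$. By Theorem 1, the convergence time is asymptotic to $2N$ for $l_2=0$, to $(2/\pi^2)N^2\log N$ for $l_2=1/3$, and again to $2N$ for $l_2=1/2$.

## VI. Conclusions

For admissible responses, the worst-case time to phase desynchronization at fixed accuracy is linear in $N$ exactly when $l_1\neq l_2/(1-l_2)$. For the two one-sided linear rules, the worst-case contraction is an explicit binomial tail. In the absence of simultaneous firings, one-sided rules tolerate every fair loss pattern, whereas no admissible two-sided rule does.

Two quantitative questions are left open here. One is the leading constant in Theorem 1(a) outside the cases of part (c). The other is the exact logarithmic factor when $c=0$ and the response is not linear near the slot edges.
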